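\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\title{A short proof of the stability inequality\\ for one dimensional martingale couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jourdain and Margheriti associated with two probability measures $\mu$ and $\nu$ on the real line in the convex order a family of martingale couplings whose cost for $|x-y|$ is at most $2W_1(\mu,\nu)$, and showed that the constant $2$ is sharp. We give a short and self-contained proof of their whole theorem. Each coupling is written as the comonotonous coupling plus one explicit signed measure with zero marginals. The martingale property and the exact value of the cost can be read from this formula, which also shows that the inequality is strict when $\mu\neq\nu$. We add an independent proof of the bound on the minimal cost, based on duality, in which no coupling is constructed.
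\end{abstract}

\section{Introduction}

Let $\mathcal P_1(\R)$ be the set of probability measures on $\R$ with a finite first moment. For $\mu,\nu\in\mathcal P_1(\R)$, we write $\Pi(\mu,\nu)$ for the set of probability measures on $\R^2$ with marginals $\mu$ and $\nu$. Its subset $\Pi^{\mathrm M}(\mu,\nu)$ of martingale couplings consists of those $M$ for which $\int h(x)(y-x)\,M(dx,dy)=0$ whenever $h:\R\to\R$ is measurable and bounded. We compare the two quantities
\[
W_1(\mu,\nu)=\inf_{P\in\Pi(\mu,\nu)}\int_{\R^2}|x-y|\,P(dx,dy)\quad\text{and}\quad
\mathcal M_1(\mu,\nu)=\inf_{M\in\Pi^{\mathrm M}(\mu,\nu)}\int_{\R^2}|x-y|\,M(dx,dy).
\]
The convex order $\mu\le_{cx}\nu$ means that $\int\phi\,d\mu\le\int\phi\,d\nu$ for every convex $\phi:\R\to\R$, and $\mu<_{cx}\nu$ means that in addition $\mu\ne\nu$. Strassen \cite{Strassen} proved that $\mu\le_{cx}\nu$ is equivalent to the existence of a martingale coupling. Jourdain and Margheriti \cite[Theorem 2.11]{JM} made this quantitative with the stability inequality
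\begin{equation}\label{eq:stab}
\mu\le_{cx}\nu\quad\Longrightarrow\quad\mathcal M_1(\mu,\nu)\le2W_1(\mu,\nu).
\end{equation}
In full, their theorem says that for $\mu<_{cx}\nu$ a certain set $\mathcal Q$ of probability measures on the unit square is non-empty, that every $Q\in\mathcal Q$ yields a martingale coupling $M^Q$ with cost at most $2W_1(\mu,\nu)$, and that $2$ is the best constant in \eqref{eq:stab}. Our purpose is to give a simpler proof of these three statements.

We take for granted two textbook facts on the quantile function $F_\eta^{-1}(u)=\inf\{x\in\R\mid F_\eta(x)\ge u\}$ of a probability measure $\eta$ with distribution function $F_\eta$. First, it is nondecreasing and maps the Lebesgue measure on $(0,1)$ to $\eta$. The image of the Lebesgue measure by $(F_\mu^{-1},F_\nu^{-1})$ is therefore a coupling between $\mu$ and $\nu$, called comonotonous. Second, this coupling is optimal \cite[Remark 2.19]{Villani}:
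\begin{equation}\label{eq:W1}
W_1(\mu,\nu)=\int_0^1|F_\mu^{-1}(u)-F_\nu^{-1}(u)|\,du.
\end{equation}

The inequality \eqref{eq:stab} arose from the question whether the martingale optimal transport problem of Beiglb\"ock, Henry-Labord\`ere and Penkner \cite{BHP} is continuous in its marginals. Backhoff-Veraguas and Pammer \cite{BP} and Wiesel \cite{Wiesel} later proved this on the line. For a version of \eqref{eq:stab} with the cost $|x-y|^\rho$ we refer to Jourdain and Margheriti \cite{JM2}, and for its failure in higher dimension to Br\"uckerhoff and Juillet \cite{BJ}.

We know of three earlier proofs of \eqref{eq:stab}. In the original one \cite{JM}, $Q$ is disintegrated in both directions, a Markov kernel is defined by cases and transferred from $(0,1)$ to $\R$, its second marginal and its barycentres are computed, and the bound is deduced from an auxiliary optimality property. An element of $\mathcal Q$ is obtained by composing generalised inverses and changing variables. Wiesel \cite[Proposition 2.4 and Corollary 2.5]{Wiesel} derives \eqref{eq:stab} from a more general projection theorem. He corrects the barycentres of a finitely supported coupling by successive switches of mass, in the manner of the transfers of Hardy, Littlewood and P\'olya \cite{HLP}, and passes to the limit in the adapted Wasserstein distance. Jourdain and Margheriti \cite{JM3} reprove that projection theorem by extending their kernel construction.

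In Section \ref{sec:direct} we keep the set $\mathcal Q$ and the couplings of \cite{JM}, as well as the elementary switch of \cite{Wiesel}. The simplification is that all the switches can be performed at once, which turns $M^Q$ into the comonotonous coupling plus a signed measure depending linearly on $Q$. The marginals are then right by construction, and the martingale property restates the marginal conditions on $Q$. What remains is the positivity of $M^Q$, which follows from one pointwise inequality. No kernel, change of variables, iteration or limit is needed, and neither is Strassen's theorem. We also obtain an identity for the cost in place of a bound. Signed perturbations are used to remove a drift in higher dimension too, under a density assumption, by Mattesini and Wiesel \cite{MW}.

Section \ref{sec:dual} is independent of Section \ref{sec:direct} and is not needed for the theorem. It shows that if one grants the duality theorem of \cite{BHP} and only wants \eqref{eq:stab}, then one can dispense with quantile functions and with $\mathcal Q$ altogether. The reason is that the dual potentials may be replaced by a convex function plus a $2$-Lipschitz function. In the appendix we check that our formula for $M^Q$ agrees with the definition in \cite{JM}.

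\section{Martingale couplings obtained by simultaneous switches}
\label{sec:direct}

\subsection{A simple example}
\label{sec:example}

Let $0<a<1$, $\mu=\frac12(\delta_{-a}+\delta_a)$ and $\nu=\frac12(\delta_{-1}+\delta_1)$, so that $W_1(\mu,\nu)=1-a$. This is the pair used in \cite{JM} for sharpness. Let us add to the comonotonous coupling $\frac12(\delta_{(-a,-1)}+\delta_{(a,1)})$ the signed measure
\[
r\,(\delta_{-a}-\delta_a)\otimes(\delta_1-\delta_{-1}),\qquad 0\le r\le\tfrac12.
\]
This switches the destinations of two masses $r$. The marginals do not change, while the conditional means $\pm1$ become $\pm(1-4r)$. For $r=(1-a)/4$ we get a martingale coupling, so $\mu<_{cx}\nu$ by Jensen's inequality.

When $|x|\le1=|y|$ we have $|x-y|=1-xy$. Moreover $\int xy\,dM=\int x^2\,d\mu=a^2$ for every $M\in\Pi^{\mathrm M}(\mu,\nu)$. Hence
\begin{equation}\label{eq:sharp}
\mathcal M_1(\mu,\nu)=1-a^2=(1+a)\,W_1(\mu,\nu).
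\end{equation}

\subsection{Definition}

Let now $\mu,\nu\in\mathcal P_1(\R)$ satisfy $\mu<_{cx}\nu$, and set $f=F_\mu^{-1}$ and $g=F_\nu^{-1}$. The two measures are distinct and have the same mean, so by \eqref{eq:W1},
\[
\gamma:=\int_0^1(f-g)^+(u)\,du=\int_0^1(f-g)^-(u)\,du=\tfrac12W_1(\mu,\nu)>0.
\]
As in \cite{JM}, $\mathcal Q$ denotes the set of couplings $Q(du,dv)$ between the probability measures $\frac1\gamma(f-g)^+(u)\,du$ and $\frac1\gamma(f-g)^-(v)\,dv$ on $(0,1)$ under which $u<v$ almost surely.

\begin{proposition}\label{prop:Q}
The set $\mathcal Q$ is non-empty.
\end{proposition}

\begin{proof}
Let $u\in(0,1)$ and $c=g(u)$. The convexity of $x\mapsto(c-x)^+$ and the monotonicity of $g$ give the classical inequality
\[
\int_0^u(c-f)\le\int_0^1(c-f)^+\le\int_0^1(c-g)^+=\int_0^u(c-g).
\]
Thus $\int_0^u(f-g)^+\ge\int_0^u(f-g)^-$. The first of the two prescribed marginals has the larger distribution function, hence the smaller quantile function, so $u\le v$ almost surely under their comonotonous coupling. They are carried by the disjoint sets $\{f>g\}$ and $\{f<g\}$, so $u\neq v$ almost surely.
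\end{proof}

Let $Q\in\mathcal Q$. Since $f$ is nondecreasing, the definition of $\mathcal Q$ gives
\begin{equation}\label{eq:order}
g(u)<f(u)\le f(v)<g(v),\qquad Q(du,dv)\text{-almost everywhere}.
\end{equation}
The switch between $u$ and $v$ is the signed measure on $\R^2$
\begin{equation}\label{eq:switch}
\begin{split}
\sigma_{u,v}&=(\delta_{f(u)}-\delta_{f(v)})\otimes(\delta_{g(v)}-\delta_{g(u)})\\
&=\delta_{(f(u),g(v))}+\delta_{(f(v),g(u))}-\delta_{(f(u),g(u))}-\delta_{(f(v),g(v))}.
\end{split}
\end{equation}
We add all these switches to the comonotonous coupling by setting
\begin{equation}\label{eq:M}
M^Q=\int_0^1\delta_{(f(u),g(u))}\,du+\int_{(0,1)^2}\sigma_{u,v}\,R(du,dv),
\qquad\text{where}\quad R(du,dv)=\frac{\gamma\,Q(du,dv)}{g(v)-g(u)}.
\end{equation}

\begin{proposition}\label{prop:M}
For every $Q\in\mathcal Q$, formula \eqref{eq:M} defines an element of $\Pi^{\mathrm M}(\mu,\nu)$.
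\end{proposition}

The proof rests on the next lemma, which says that the switches do not remove more mass than there is.

\begin{lemma}\label{lem:R}
The sum of the two marginals $R_1$ and $R_2$ of $R$ is at most the Lebesgue measure on $(0,1)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:R}]
By \eqref{eq:order}, $g(v)-g(u)$ exceeds both $f(u)-g(u)$ and $g(v)-f(v)$. Replacing the denominator of $R$ by either of these and using the marginals of $Q$, we get $R_1(du)\le\1_{\{f(u)>g(u)\}}\,du$ and $R_2(dv)\le\1_{\{f(v)<g(v)\}}\,dv$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:M}]
By Lemma \ref{lem:R}, $R$ is finite and $f(u),f(v),g(u),g(v)$ are $R$-integrable. So \eqref{eq:M} defines a finite signed measure, against which functions of linear growth can be integrated term by term.

The two negative terms of \eqref{eq:switch} subtract $\int\delta_{(f(u),g(u))}\,(R_1+R_2)(du)$ from the comonotonous coupling, so $M^Q\ge0$ by Lemma \ref{lem:R}. Each $\sigma_{u,v}$ is a product of two measures of total mass zero and therefore has zero marginals. Hence $M^Q\in\Pi(\mu,\nu)$.

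Let $h:\R\to\R$ be measurable and bounded. The integral of $h(x)(y-x)$ against $\sigma_{u,v}$ is equal to $\big(h(f(u))-h(f(v))\big)\big(g(v)-g(u)\big)$, whose second factor cancels the denominator of $R$. Therefore
\begin{align*}
\int_{\R^2}h(x)(y-x)\,M^Q(dx,dy)&=\int_0^1h(f)\,(g-f)+\gamma\int_{(0,1)^2}\big(h(f(u))-h(f(v))\big)\,Q(du,dv)\\
&=\int_0^1h(f)\,\big(g-f+(f-g)^+-(f-g)^-\big)=0.\qedhere
\end{align*}
\end{proof}

\subsection{Stability inequality}

The following statement is Theorem 2.11 of \cite{JM}, with the exact value of the cost added.

\begin{theorem}\label{thm:main}
Let $\mu,\nu\in\mathcal P_1(\R)$ satisfy $\mu<_{cx}\nu$. Then $\mathcal Q\ne\emptyset$ and, for every $Q\in\mathcal Q$, $M^Q$ is a martingale coupling between $\mu$ and $\nu$ such that
\begin{equation}\label{eq:cost}
\int_{\R^2}|x-y|\,M^Q(dx,dy)=W_1(\mu,\nu)\left(1+\int_{(0,1)^2}\frac{f(v)-f(u)}{g(v)-g(u)}\,Q(du,dv)\right)<2W_1(\mu,\nu).
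\end{equation}
In particular \eqref{eq:stab} holds. It fails if $2$ is replaced by any smaller constant.
\end{theorem}

\begin{proof}
The first two claims are Propositions \ref{prop:Q} and \ref{prop:M}. When \eqref{eq:order} holds, the integral of $|x-y|$ against $\sigma_{u,v}$ is
\[
\big(g(v)-f(u)\big)+\big(f(v)-g(u)\big)-\big(f(u)-g(u)\big)-\big(g(v)-f(v)\big)=2\big(f(v)-f(u)\big).
\]
With \eqref{eq:W1} and $2\gamma=W_1(\mu,\nu)$, this gives the equality in \eqref{eq:cost}. The inequality follows because the quotient lies in $[0,1)$ by \eqref{eq:order}. This proves \eqref{eq:stab} when $\mu\neq\nu$, and both sides of that inequality vanish when $\mu=\nu$. For the last claim, let $a\to1$ in \eqref{eq:sharp}.
\end{proof}

\section{A dual proof of the stability inequality}
\label{sec:dual}

Let $\mu,\nu\in\mathcal P_1(\R)$ satisfy $\mu\le_{cx}\nu$, so that $\Pi^{\mathrm M}(\mu,\nu)\neq\emptyset$ by Strassen's theorem. The duality theorem of Beiglb\"ock, Henry-Labord\`ere and Penkner \cite[Theorem 1]{BHP} then applies to every nonnegative lower semicontinuous cost. For the cost $|x-y|$ it reads
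\begin{equation}\label{eq:dual}
\mathcal M_1(\mu,\nu)=\sup\left(\int_\R\varphi\,d\mu-\int_\R\psi\,d\nu\right),
\end{equation}
where the supremum runs over the measurable functions $\varphi,\psi,h:\R\to\R$ such that $\varphi$ is $\mu$-integrable, $\psi$ is $\nu$-integrable, $h$ is bounded and
\begin{equation}\label{eq:constraint}
\forall x,y\in\R,\quad\varphi(x)-\psi(y)+h(x)(y-x)\le|x-y|.
\end{equation}

\begin{proposition}\label{prop:sandwich}
Let $\varphi,\psi,h:\R\to\R$ satisfy \eqref{eq:constraint}, with $h$ bounded. Then $\varphi\le K+L\le\psi$ for some convex Lipschitz function $K$ and some $2$-Lipschitz function $L$.
\end{proposition}

This implies \eqref{eq:stab}. Indeed $\int K\,d(\mu-\nu)\le0$ by the definition of the convex order, and $\int L\,d(\mu-\nu)\le2W_1(\mu,\nu)$ by the definition of $W_1$. So the supremum in \eqref{eq:dual} is at most $2W_1(\mu,\nu)$.

The proof combines two known ideas. One is to merge two potentials into one, as in the Kantorovich--Rubinstein theorem; see Ciosmak \cite{Ciosmak} for martingale transport. The other is P\'ales's \cite{Pales} decomposition of an approximately convex function into a convex part and a Lipschitz part, which we prove in the form needed.

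\begin{proof}[Proof of Proposition \ref{prop:sandwich}]
Let
\[
G(y)=\sup_{x\in\R}\big\{\varphi(x)+h(x)(y-x)-|y-x|\big\}.
\]
The choice $x=y$ gives $G\ge\varphi$, and \eqref{eq:constraint} gives $G\le\psi$. For fixed $x$, the function of $y$ in braces has all its difference quotients in $[h(x)-1,h(x)+1]$. It follows that $G$ is Lipschitz and that
\begin{equation}\label{eq:slopes}
\forall a<b<c,\quad\frac{G(b)-G(a)}{b-a}\le\frac{G(c)-G(b)}{c-b}+2.
\end{equation}
Indeed, each function in braces satisfies this inequality, and it passes to the supremum because it can be written $(c-a)G(b)\le(c-b)G(a)+(b-a)G(c)+2(b-a)(c-b)$.

Let $D$ be the set, of full Lebesgue measure, where $G$ is differentiable. For $a<b$ in $D$, we apply \eqref{eq:slopes} to $(a,a+\varepsilon,b)$ and to $(a+\varepsilon,b,b+\varepsilon)$ and let $\varepsilon\downarrow0$. This yields $G'(a)\le G'(b)+4$. The bounded nondecreasing function
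\[
k(b)=\sup\{G'(a)\mid a\in D,\ a\le b\}-2
\]
therefore satisfies $|G'-k|\le2$ on $D$. We conclude by taking $K(y)=\int_0^yk(t)\,dt$ and $L=G-K$.
\end{proof}

\section{Appendix}

Jourdain and Margheriti define their couplings through Markov kernels. We recall their definition \cite[(2.5) and (2.6)]{JM} only to confirm that Theorem \ref{thm:main} concerns the same family. For $Q\in\mathcal Q$, write
\[
\gamma\,Q(du,dv)=(f-g)^+(u)\,du\,\pi_+(u,dv)=(f-g)^-(v)\,dv\,\pi_-(v,du).
\]
Their first kernel is $\widetilde m(u,\cdot)=\delta_{g(u)}$ when $f(u)=g(u)$, and
\begin{equation}\label{eq:kernel}
\widetilde m(u,\cdot)=\delta_{g(u)}+\int_{(0,1)}\frac{f(u)-g(u)}{g(w)-g(u)}\,\big(\delta_{g(w)}-\delta_{g(u)}\big)\,\pi_\pm(u,dw)\quad\text{when }\pm(f-g)(u)>0.
\end{equation}
They use \eqref{eq:kernel} only if $f(u)$ lies strictly between $g(u)$ and $g(w)$ for $\pi_\pm(u,dw)$-almost every $w$. By \eqref{eq:order}, this excludes only a Lebesgue null set of $u$. Their second kernel $m(x,\cdot)$ is the average of $\widetilde m(u,\cdot)$ over $u\in(F_\mu(x_-),F_\mu(x))$ if $x$ is an atom of $\mu$. At any other point it is $\widetilde m(F_\mu(x),\cdot)$ if $0<F_\mu(x)<1$, and $\delta_x$ otherwise. Their coupling is $\mu(dx)\,m(x,dy)$.

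\begin{lemma}
The measure $\mu(dx)\,m(x,dy)$ is equal to the measure $M^Q$ given by \eqref{eq:M}.
\end{lemma}

\begin{proof}
If $f(u)$ is not an atom of $\mu$, then $F_\mu(f(u))=u$, so $m(f(u),\cdot)=\widetilde m(u,\cdot)$. If $x$ is one of the countably many atoms, then $\{f=x\}$ is the interval $(F_\mu(x_-),F_\mu(x))$ up to its endpoints, so $m(f(u),\cdot)$ and $\widetilde m(u,\cdot)$ have the same integral over this set. Hence
\[
\mu(dx)\,m(x,dy)=\int_0^1\delta_{f(u)}(dx)\,m(f(u),dy)\,du=\int_0^1\delta_{f(u)}(dx)\,\widetilde m(u,dy)\,du.
\]
We now insert \eqref{eq:kernel}. The leading term $\delta_{g(u)}$ gives the comonotonous coupling. The integrals against $\pi_+$ and $\pi_-$ give respectively
\[
\int_{(0,1)^2}\delta_{f(u)}\otimes\big(\delta_{g(v)}-\delta_{g(u)}\big)\,R(du,dv)\quad\text{and}\quad\int_{(0,1)^2}\delta_{f(v)}\otimes\big(\delta_{g(u)}-\delta_{g(v)}\big)\,R(du,dv),
\]
whose sum is $\int\sigma_{u,v}\,R(du,dv)$.
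\end{proof}

\end{document}
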